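# BEST UNBIASED PREDICTION FOR TRANSFORMED GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian process with an unknown linear mean and a known or unknown scale, we consider prediction of a monotone function of an unobserved value. Whenever an unbiased predictor exists, we construct one with uniformly smallest mean absolute error among all unbiased predictors. It is simultaneously best for an infinite-dimensional class of convex losses, and Cox's theorems for Gaussian and log-Gaussian processes are special cases. Under nondegeneracy and regularity conditions, no other continuous transformation or convex loss admits a best unbiased predictor. In particular, squared error admits one only for affine transformations.

*Key Words and Phrases:* kriging, trans-Gaussian processes, unbiased prediction, absolute error, completeness.

## 1. Introduction

Let $Z$ be a Gaussian process with

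$$E[Z(s)]=\sum_{j=1}^p\beta_jB_j(s),\qquad \mathrm{Cov}[Z(s),Z(s')]=\sigma^2K(s,s').$$

The functions $B_j$ and $K$ are given, $\beta$ is unknown, and $\sigma^2$ may be known or unknown. We wish to predict $\phi(Z(s_0))$ from $Z(s_1),\dots,Z(s_n)$, where $\phi$ is a given function. For invertible $\phi$ this is prediction of the trans-Gaussian process $\phi(Z)$ from its own values.

Cox (2004) proved that for $\phi(y)=y$ the universal kriging predictor has the smallest mean squared prediction error (MSPE) of all unbiased predictors. For $\phi(y)=e^y$ and known $\sigma^2$, he proved that lognormal kriging is best unbiased under a squared error with a specially chosen weight. He asked whether his methods apply to other prediction problems.

Yatracos (1992) and Nayak (2000) study the existence of best unbiased predictors under squared error in general models. For a general $\phi$, the usual trans-Gaussian kriging predictor is only approximately unbiased (Cressie, 1993a, Section 3.2.2). Constrained kriging (Cressie, 1993b; Aldworth and Cressie, 2003) gives exact unbiasedness, but it is optimized over linear predictors on the Gaussian scale. De Oliveira (2006) improves on lognormal kriging within families that allow bias. Pearse, Cressie and Gunawan (2024) treat power-divergence losses with parameters known or plugged in. Bevilacqua and Araya (2026) prove asymptotic optimality of kriging for transformed fields with known mean. Apart from degenerate cases, we know of no finite-sample optimality theorem among all unbiased predictors for transformations other than Cox's two.

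We prove such a theorem for every monotone $\phi$, with $\sigma^2$ known or unknown. The predictor is obtained by adding to the kriging predictor a function of the sufficient statistic, chosen to remove the bias, and then applying $\phi$. It minimizes the unweighted mean absolute error, along with the risk for a whole class of losses determined by $\phi$. We then prove a converse, which identifies the transformations and losses for which a best unbiased predictor exists.

The use of a complete sufficient statistic follows Cox. Solving a constrained problem on each level set of that statistic is the device used for tests of Neyman structure, and the converse starts from the classical perturbation by unbiased estimators of zero. For both, see Lehmann and Scheffé (1950).

Section 2 defines the predictor and the losses. Section 3 contains the main theorem, Section 4 the converse, and Section 5 the consequences for log-Gaussian processes.

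## 2. Mathematical Framework

Put $X=(Z(s_1),\dots,Z(s_n))^T$, $Y=Z(s_0)$ and $W=\phi(Y)$. Thus $(X,Y)$ is normal with

$$E\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}\xi\\ \eta\end{bmatrix}\beta,\qquad 
\mathrm{Cov}\begin{bmatrix}X\\Y\end{bmatrix}=\sigma^2\begin{bmatrix}K_{XX}&K_{XY}\\K_{YX}&K_{YY}\end{bmatrix},\qquad \beta\in\mathbb R^p .$$

We take $\xi$ of rank $p$, $K_{XX}$ nonsingular and $K_{YY}>0$. When $\sigma^2$ is unknown we require $\nu=n-p\ge1$. Throughout, $\phi$ is nonconstant and $E|\phi(Y+k)|<\infty$ for all real $k$ and all parameter values. Write $I=(\inf\phi,\sup\phi)$.

A predictor $q=q(X)$ is *unbiased* if it is integrable and $Eq=EW$ at all parameter values. It is *best unbiased* for a loss if it also minimizes the risk among unbiased predictors at all parameter values.

Let $A=K_{YX}K_{XX}^{-1}$, $V=(\xi^TK_{XX}^{-1}\xi)^{-1}$, and

$$b=\eta-A\xi,\quad \tau^2=K_{YY}-AK_{XY},\quad c^2=A(K_{XX}-\xi V\xi^T)A^T,\quad \Delta=K_{YY}-\eta V\eta^T,$$

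with $\tau,c\ge0$. Put $\hat\beta=V\xi^TK_{XX}^{-1}X$, $R=X-\xi\hat\beta$ and $U=AR$. The universal kriging predictor is

$$p_0=\eta\hat\beta+U=AX+b\hat\beta .$$

The variable $\varepsilon=Y-AX-b\beta$ is centered normal with variance $\sigma^2\tau^2$ and is independent of $X$. The kriging error is

$$D=Y-p_0=\varepsilon-b(\hat\beta-\beta).\tag{2.1}$$

Let $T=\hat\beta$ if $\sigma^2$ is known. Otherwise let $T=(\hat\beta,S)$, where $S=(R^TK_{XX}^{-1}R)^{1/2}$. The laws of $X$ form a full rank exponential family, so $T$ is complete and sufficient (Lehmann, 1983). Let $Q_t$ be the law of $X$ given $T=t$, which is free of the parameters. By completeness, all unbiased predictors have the same conditional mean,

$$E[q\mid T]=\delta(T).\tag{2.2}$$

To compute with $Q_t$, introduce an auxiliary variable $N$. For known $\sigma^2$, let $N$ be centered normal with variance $\sigma^2$ and independent of $T$. For unknown $\sigma^2$, let $N=S\omega$, where $\omega$ is independent of $T$ and is one coordinate of a uniform point on the unit sphere of $\mathbb R^\nu$. The vector $K_{XX}^{-1/2}R$ is spherical normal on a $\nu$-dimensional subspace and is independent of $\hat\beta$. Hence, in both cases, $N$ is centered normal with variance $\sigma^2$ and independent of $\hat\beta$, and $(T,U)$ has the law of $(T,cN)$.

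If $\Delta\ge0$, then $\eta\hat\beta+\sqrt\Delta N$ has the law of $Y$. Unbiased predictors then exist, and

$$\delta(T)=E\big[\phi(\eta\hat\beta+\sqrt\Delta\,N)\mid T\big].\tag{2.3}$$

This is the classical minimum variance unbiased estimator of $EW$; see Neyman and Scott (1960). By the Gauss–Markov theorem, $\Delta\ge0$ whenever $K(s,s)$ is constant and $\eta$ is a convex combination of the rows of $\xi$, as in ordinary kriging.

For the rest of this section let $\phi$ be nondecreasing. The nonincreasing case follows on replacing $Z$ by $-Z$. Call $q^*$ a *shifted kriging predictor* if, for almost every $t$, it has $Q_t$-mean $\delta(t)$ and there is a constant $\kappa=\kappa(t)$ for which one of the following holds $Q_t$-almost surely:

$$\begin{aligned}
&\kappa\in\mathbb R\quad\text{and}\quad \phi((p_0+\kappa)-)\le q^*\le\phi((p_0+\kappa)+);\\
&\kappa=+\infty\quad\text{and}\quad q^*=\delta(t)\ge\sup\phi;\\
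&\kappa=-\infty\quad\text{and}\quad q^*=\delta(t)\le\inf\phi .
\end{aligned}\tag{2.4}$$

In the principal case, where $\phi$ is continuous and $\delta(T)\in I$, this reads

$$q^*=\phi\big(p_0+\kappa(T)\big),\qquad E\big[\phi(\eta\hat\beta+\kappa(T)+cN)\mid T\big]=\delta(T).\tag{2.5}$$

Computing $q^*$ therefore amounts to solving one monotone scalar equation.

To define the losses, put $\psi(r)=\sup\{y:\phi(y)<r\}\in[-\infty,\infty]$. Then

$$r>\phi(z-)\ \Rightarrow\ \psi(r)\ge z,\qquad r<\phi(z+)\ \Rightarrow\ \psi(r)\le z.\tag{2.6}$$

Let $\lambda:\mathbb R\to\mathbb R$ be nondecreasing with $\lambda(0)=0$, extended to $\pm\infty$ by its limits. The loss for predicting $v$ when $Y=y$ is

$$L_\lambda(v,y)=\int_{\phi(y)}^v\lambda\big(\psi(r)-y\big)\,dr\ \in[0,\infty].\tag{2.7}$$

For $\lambda=\mathrm{sgn}$ this equals $|v-\phi(y)|$ at every continuity point $y$ of $\phi$, and $Y$ is almost surely such a point. Steps of unequal height on the two sides of zero give the asymmetric linear losses.

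## 3. Best Unbiased Prediction for Monotone Transformations

The main result is that one predictor is best for all the losses (2.7), even conditionally on $T$ and the kriging error.

**Theorem 3.1.** *Let $\phi$ be nondecreasing, let $\sigma^2$ be known or unknown, and suppose that $W$ has an unbiased predictor. Then a shifted kriging predictor exists. Any such $q^*$ is unbiased, and for every unbiased $q$, every $\lambda$ and every parameter value,*

$$E[L_\lambda(q^*,Y)\mid T,D]\le E[L_\lambda(q,Y)\mid T,D]\quad\text{a.s.}\tag{3.1}$$

*In particular, $q^*$ is best unbiased for every $L_\lambda$, and*

$$E|q^*-W|\le E|q-W|.\tag{3.2}$$

*If $\tau>0$, $\phi$ is continuous and strictly increasing, and $\delta(T)\in I$ a.s., then (3.2) is strict unless $q=q^*$ a.s.*

*Proof.* Existence is Lemma 3.2 below. Fix the parameters. By (2.1), $D$ is a function of $(T,\varepsilon)$, and $\varepsilon$ is independent of $X$. So given $(T,D)=(t,d)$, the vector $X$ has law $Q_t$ and $Y=p_0(X)+d$. We work under this conditional law. For almost every $t$, both $q$ and $q^*$ are integrable under it with mean $\delta(t)$.

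Define the constant $\Lambda=\lambda(\kappa(t)-d)$. By (2.4) and (2.6), we have $\psi(r)\ge p_0+\kappa$ for $r>q^*$ and $\psi(r)\le p_0+\kappa$ for $r<q^*$. This remains true for infinite $\kappa$, since $\psi=+\infty$ above $\sup\phi$ and $\psi=-\infty$ below $\inf\phi$. Subtracting $Y=p_0+d$ removes $p_0$ and gives

$$\lambda(\psi(r)-Y)\ge\Lambda\quad(r>q^*),\qquad \lambda(\psi(r)-Y)\le\Lambda\quad(r<q^*).\tag{3.3}$$

Suppose that $\Lambda$ is finite. Strictly between $\phi(Y)$ and $q^*$, the integrand of (2.7) lies between $0$ and $\Lambda$, so $L_\lambda(q^*,Y)$ is finite. Integrating (3.3) from $q^*$ to $q$ gives

$$L_\lambda(q,Y)\ge L_\lambda(q^*,Y)+\Lambda\,(q-q^*).\tag{3.4}$$

The last term has $Q_t$-mean zero, and (3.1) follows.

If $\Lambda=+\infty$, then $\kappa=+\infty$ and $L_\lambda(v,y)=\infty$ for $v>\sup\phi$. So either the right side of (3.1) is infinite, or $q\le\sup\phi\le\delta(t)$ almost surely under $Q_t$. In the latter case $q=\delta(t)=q^*$, because $q$ has mean $\delta(t)$. The case $\Lambda=-\infty$ is symmetric. This proves (3.1).

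Taking $\lambda=\mathrm{sgn}$ and integrating gives (3.2). Hence $q^*$ is integrable, and $Eq^*=E\delta(T)=EW$.

Under the final hypotheses and with $\lambda=\mathrm{sgn}$, we have $\Lambda=\mathrm{sgn}(q^*-W)$. The two sides of (3.4) then differ by $2|q-W|>0$ whenever $W$ lies strictly between $q^*$ and $q$. Now $q^*\in I$, and the law of $W$ given $X$ charges every open subinterval of $I$. So this event has positive probability unless $q=q^*$ a.s. ∎

**Lemma 3.2.** *If $\phi$ is nondecreasing and $W$ has an unbiased predictor, then a shifted kriging predictor exists.*

*Proof.* Put $G_\pm(k,t)=\int\phi((p_0+k)\pm)\,dQ_t$. We first check that these integrals converge absolutely. For unknown $\sigma^2$, $p_0$ is bounded under $Q_t$. For known $\sigma^2$, $U$ is independent of $Y-U=\eta\hat\beta+D$. Fubini's theorem then gives a $y_0$ with $E|\phi(U+y_0+j)|<\infty$ for all integers $j$, and monotonicity extends this to all real shifts.

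As a function of $k$, $G_+$ is nondecreasing and right continuous, has left limits $G_-$, and tends to $\inf\phi$ and $\sup\phi$ at $-\infty$ and $+\infty$. So when $\delta(t)\in I$, the number

$$\kappa(t)=\inf\{k:G_+(k,t)\ge\delta(t)\}$$

is finite, is measurable in $t$, and satisfies $G_-(\kappa,t)\le\delta(t)\le G_+(\kappa,t)$. Evaluate $G_\pm$ at $(\kappa,t)$, put $\gamma=(\delta-G_-)/(G_+-G_-)$ with $0/0=0$, and set

$$q^*=\gamma\,\phi((p_0+\kappa)+)+(1-\gamma)\,\phi((p_0+\kappa)-).$$

When $\delta(t)\notin I$, set $q^*=\delta(t)$. In each case (2.4) holds and the $Q_t$-mean is $\delta(t)$. ∎

For $\phi(y)=y$ we have $\delta=\eta\hat\beta$ and $q^*=p_0$. The choice $\lambda(x)=2x$ then gives Theorem 3.1 of Cox (2004). A discontinuous $\phi$ gives an optimality property of Cressie's constrained kriging predictor $p_c=\eta\hat\beta+(\sqrt\Delta/c)U$, with no linearity restriction on its competitors.

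**Corollary 3.3.** *Let $c>0$ and $\Delta>0$. Among all unbiased predictors of $1\{Y>y_0\}$, the predictor $1\{p_c>y_0\}$ has the smallest mean absolute error. In particular, it has the smallest error probability among unbiased zero–one predictors.*

*Proof.* Its conditional mean given $T$ is (2.3). It also equals $1\{p_0+\kappa>y_0\}$ with $\kappa=(c/\sqrt\Delta-1)(\eta\hat\beta-y_0)$, so it is a shifted kriging predictor. ∎

## 4. A Converse

We now drop monotonicity and assume only that $\phi$ is continuous. Let $J$ be an open interval containing $\phi(\mathbb R)$. A Borel function $L:J\times\mathbb R\to[0,\infty)$ is a *regular loss* if:

1. for each $y$, $L(\cdot,y)$ is convex and vanishes exactly at $\phi(y)$;
2. for each $v\in J$, $L(\cdot,y)$ is differentiable at $v$ for almost every $y$;
3. for each $v\in J$, $EL(v,Y)<\infty$.

Predictions outside $J$ incur infinite loss. Squared error is regular if $EW^2<\infty$, and absolute error is regular if $W$ has no atoms.

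Call the design *nondegenerate* if $\tau>0$, $c>0$ and $b\ne0$. These conditions say that $Y$ is random given $X$, that the residuals contribute to $p_0$, and that $E[Y\mid X]$ depends on $\beta$. When $\sigma^2$ is unknown we also require $\nu\ge2$, $\eta\neq0$ and $\Delta\ge0$.

**Theorem 4.1.** *Let the design be nondegenerate, $\phi$ continuous and $L$ regular. Suppose that some unbiased predictor has finite risk at all parameter values and that $\delta(T)\in I$ a.s. Then a best unbiased predictor exists if and only if, possibly after replacing $Z$ by $-Z$, both of the following hold:*

*(a) $\phi$ is strictly increasing;*

*(b) there is a $\lambda$ as in (2.7) such that, for almost every $y$, $L(\cdot,y)=L_\lambda(\cdot,y)$ on $I$.*

*The best unbiased predictor is then (2.5).*

The hypothesis $\delta(T)\in I$ is automatic if $I=\mathbb R$. By (2.3), it is also automatic if $\Delta>0$ and $\phi$ is constant on no interval.

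*Proof.* Suppose that (a) and (b) hold. Outside $I$, $L_\lambda(\cdot,y)$ continues with its limiting slopes, so convexity gives $L(\cdot,y)\ge L_\lambda(\cdot,y)$ for almost every $y$. Since $q^*\in I$, Theorem 3.1 shows that $q^*$ is best unbiased for $L$.

Conversely, let $q$ be best unbiased. Its risk is finite, so $q\in J$ a.s. Fix $\sigma^2$, let $\ell(v,y)$ be the right derivative of $L$ in $v$, and put

$$\bar L(v,m)=EL(v,m+\varepsilon),\qquad\bar\ell(v,m)=E\ell(v,m+\varepsilon).$$

Since $c>0$, we have $\tau^2<K_{YY}$. The density of $m+\varepsilon$ is therefore bounded by a multiple of that of $Y$, and $\bar L$ is finite. For small $a>0$, convexity gives $a|\ell(v,y)|\le L(v+a,y)+L(v-a,y)$. So the Gaussian convolution $\bar\ell(v,\cdot)$ converges absolutely everywhere and is continuous. By condition 2 and dominated convergence, $\bar\ell=\partial\bar L/\partial v$ and $\bar\ell$ is continuous in $v$. Being also monotone in $v$, it is jointly continuous.

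*Step 1: a first order condition.* Fix $\beta$ and put $G=\bar\ell(q,AX+b\beta)$. Take compact intervals $J_j$ increasing to $J$, and let

$$C_j=\{|X|\le j,\ q\in J_j\},\qquad 
h=\left(G-\frac{E[G1_{C_j}\mid T]}{P(C_j\mid T)}\right)1_{C_j},$$

with $0/0=0$. Then $h$ is a bounded statistic with $E[h\mid T]=0$. For small $|a|$, the predictor $q+ah$ is unbiased and takes values in $J$. Its risk at $\beta$ is $E\bar L(q+ah,AX+b\beta)$, which must be smallest at $a=0$. On $C_j$ the arguments stay in a compact subset of $J\times\mathbb R$, so we may differentiate and obtain

$$0=E[Gh]=E[h^2].$$

Thus, for almost every $t$, $G$ is $Q_t$-a.s. constant on each $C_j$, and hence $Q_t$-a.s. constant.

Apply this to a countable dense set of $\beta$, noting that all laws of $X$ have the same null sets. The numbers $b\beta$ are dense in $\mathbb R$, $\bar\ell$ is continuous, and $p_0-AX$ is a function of $T$. So for almost every $t$ there is a set $\mathcal X_t$ of full $Q_t$-measure such that, for every real $u$,

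$$\bar\ell\big(q(x),p_0(x)+u\big)\ \text{ does not depend on }x\in\mathcal X_t.\tag{4.1}$$

Call $t$ *good* if this holds and $q$ has $Q_t$-mean $\delta(t)\in I$. By completeness of the normal location family, for each good $t$ there is a function $g_t$ such that, for every $x\in\mathcal X_t$,

$$\ell\big(q(x),p_0(x)+y\big)=g_t(y)\quad\text{for almost every }y.$$

*Step 2: sublevel sets are half-lines.* For each $v$, conditions 1 and 2 show that $\ell(v,y)$ has the sign of $v-\phi(y)$ for almost every $y$. With $\Gamma_t=\{g_t>0\}$ we obtain, up to null sets,

$$\{y:\phi(y)<q(x)\}=p_0(x)+\Gamma_t,\qquad x\in\mathcal X_t.\tag{4.2}$$

Since $\delta(t)\in I$, some $q(x)$ exceeds $\inf\phi$ and some $q(x)$ is below $\sup\phi$. So neither $\Gamma_t$ nor its complement is null.

The sublevel sets of $\phi$ are nested, and the values $p_0(x)$ are dense in a nondegenerate interval. Hence there are $a_j\downarrow0$ such that, up to null sets, either $\Gamma_t\subset\Gamma_t+a_j$ for all $j$, or the reverse inclusion holds for all $j$. In the first case, every mollification $f$ of $1_{\Gamma_t}$ satisfies $f(y+a_j)\le f(y)$ for all $y$ and $j$, and so is nonincreasing. Therefore $\Gamma_t=(-\infty,\kappa(t))$ up to a null set, with $\kappa(t)$ finite. The second case gives a right half-line. A left and a right half-line are never nested, so the same case occurs for all good $t$. Replacing $Z$ by $-Z$ if necessary, assume that it is the first.

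For $x\in\mathcal X_t$ put $z=p_0(x)+\kappa(t)$. By (4.2) and continuity, $q(x)=\phi(z)$, with $\phi\ge\phi(z)$ to the right of $z$ and $\phi\le\phi(z)$ to the left. The last inequality is strict almost everywhere, so any two such points $z_1<z_2$ satisfy $\phi(z_1)<\phi(z_2)$.

Let $H_t$ be the interior of the support of $p_0+\kappa(t)$ under $Q_t$. The points $z$ are dense in $H_t$, so two of them can be placed between any point of $H_t$ and any other real number. Consequently

$$\phi(y)-\phi(z)\ \text{ has the sign of }\ y-z\qquad(z\in H_t,\ y\in\mathbb R).\tag{4.3}$$

*Step 3: the union $O$ of the intervals $H_t$ over good $t$ is $\mathbb R$.* For known $\sigma^2$ each $H_t$ is $\mathbb R$. Suppose that $\sigma^2$ is unknown, so that $H_t$ has length $2cS$.

Let $v\in I$. The function (2.3) is continuous in $t$. Since $\eta\ne0$, it takes values on both sides of $v$ when $S$ is fixed at a sufficiently small $S_0>0$. So $\delta(t_0)=v$ for some $t_0$ with last coordinate $S_0$. As $T$ has a positive density, there are good $t_j\to t_0$. Writing $S_j$ for the last coordinate of $t_j$ and $z_j$ for the midpoint of $H_{t_j}$, we have

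$$E\phi(z_j+cS_j\omega)=\delta(t_j)\to v .$$

If $z_j\to+\infty$ along a subsequence, (4.3) gives $\phi(y)\le v$ for all $y$, contrary to $v\in I$. The limit $-\infty$ is excluded in the same way. So $z_j\to z_0$ along a subsequence. The interval $(z_0-cS_0,z_0+cS_0)$ lies in $O$, and $E\phi(z_0+cS_0\omega)=v$. Since $|\omega|<1$ a.s., $\phi$ takes the value $v$ on that interval. Thus $\phi(O)\supset I$.

If some $y_0$ lay outside $O$, (4.3) would give $\phi(y_0)\notin I$, say $\phi(y_0)=\sup\phi$. By (4.3) again, $O$ would lie to the left of $y_0$, and $\phi$ would equal $\sup\phi$ on $[y_0,\infty)$. Then (2.3) would give $\delta(T)=\sup\phi$ with positive probability, which is excluded. Hence $O=\mathbb R$, and (4.3) proves (a).

*Step 4: the form of the loss.* By (4.1) and continuity, for each $u$ the function $z\mapsto\bar\ell(\phi(z),z+u)$ is constant on each $H_t$. These open intervals cover $\mathbb R$, so it is constant on $\mathbb R$. Put $\lambda(x)=\ell(\phi(0),-x)$. Completeness now gives, for every $z$,

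$$\ell(\phi(z),y)=\lambda(z-y)\quad\text{for almost every }y.\tag{4.4}$$

Since $\ell$ is nondecreasing in $v$, for each $a>0$ we have $\lambda(x+a)\ge\lambda(x)$ for almost every $x$. The function $\lambda$ is locally integrable, so mollification shows that it has a nondecreasing version. This version has the sign of $x$ for $x\neq0$, and we may set $\lambda(0)=0$.

By Fubini's theorem, for almost every $y$ we have $\ell(r,y)=\lambda(\psi(r)-y)$ for almost every $r\in I$. Integrating from $\phi(y)$ proves (b). Step 2 showed that $q$ has the form (2.5). ∎

**Corollary 4.2.** *Let the design be nondegenerate and $\phi$ continuous. Suppose that an unbiased predictor exists and that $\delta(T)\in I$ a.s.*

*(i) If $W$ and $\delta(T)$ have finite second moments, a best unbiased predictor for squared error exists if and only if $\phi$ is affine.*

*(ii) If $W$ has no atoms, a best unbiased predictor for absolute error exists if and only if $\phi$ is strictly monotone.*

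*Proof.* Sufficiency in both parts follows from Theorem 3.1, and necessity in (ii) from Theorem 4.1. For squared error, (4.4) reads $2(\phi(z)-\phi(y))=\lambda(z-y)$. By continuity, $\phi(z)-\phi(z-x)=\phi(0)-\phi(-x)$ for all $z$ and $x$. The continuous solutions of this equation are affine. ∎

## 5. Results for Log-Gaussian Processes

Let $\phi=\exp$. For known $\sigma^2$ we have $\delta=\exp(\eta\hat\beta+\sigma^2\Delta/2)$, whatever the sign of $\Delta$. Then (2.5) is the lognormal kriging predictor

$$q_0=\exp\{p_0+\sigma^2(\Delta-c^2)/2\}.$$

For unknown $\sigma^2$ and $\Delta\ge0$, equations (2.3) and (2.5) give

$$q^*=e^{p_0}\,\frac{F(\Delta S^2)}{F(c^2S^2)},\qquad F(u^2)=Ee^{u\omega}=\sum_{j\ge0}\frac{(u^2/4)^j}{j!\,(\nu/2)_j}.\tag{5.1}$$

Here $(\cdot)_j$ is the rising factorial, and $F$ is, up to scaling, the function of Finney (1941).

For $v>0$ the losses (2.7) are $Wf(v/W)$, where $f(u)=\int_1^u\lambda(\log r)\,dr$ ranges over all nonnegative convex functions on $(0,\infty)$ with $f(1)=0$. They include absolute error and all the power-divergence losses of Pearse, Cressie and Gunawan (2024).

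Cox's weighted criterion is also covered. The choice $\lambda(x)=2(e^x-1)$ gives $L_\lambda(v,Y)\le(v-W)^2/W$, with equality for $v>0$. Multiplying (3.1) by $e^{Y-AX}=e^{D+b\hat\beta}$ and taking expectations shows that $q^*$ minimizes $E[e^{-AX}(q-W)^2]$ among unbiased predictors. This recovers Theorem 4.1 of Cox (2004) and, through (5.1), extends it to unknown $\sigma^2$ when $\Delta\ge0$.

For unweighted squared error and a nondegenerate design, Corollary 4.2 shows that there is no best unbiased predictor. In fact lognormal kriging can usually be improved at every $\beta$ without introducing bias.

**Proposition 5.1.** *Let $\sigma^2$ be known and put $\rho=\exp(-\sigma^2\eta Vb^T)$. Then $q_1=\rho q_0+(1-\rho)\delta$ is unbiased, and*

$$MSPE[q_0]-MSPE[q_1]=(e^{\sigma^2c^2}-1)(1-\rho)^2E[\delta^2].$$

*The difference is positive for all $\beta$ if $c>0$ and $\eta Vb^T\ne0$.*

*Proof.* Both $q_0$ and $\delta$ are unbiased, and hence so is $q_1$. Put $M=\exp(U-\sigma^2c^2/2)$, so that $EM=1$ and $q_0=\delta M$. Also put

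$$W_1=W/M=\exp(A\xi\hat\beta+b\beta+\varepsilon+\sigma^2c^2/2).$$

The pair $(\delta,W_1)$ is independent of $M$. For real $r$,

$$rq_0+(1-r)\delta-W=(\delta-W_1)+(M-1)(r\delta-W_1),$$

which has second moment

$$E(\delta-W_1)^2+(e^{\sigma^2c^2}-1)\,E(r\delta-W_1)^2 .$$

The variables $\delta$ and $W_1$ are jointly lognormal with equal means. Therefore

$$E[\delta W_1]/E[\delta^2]=\exp\{\sigma^2\eta V(A\xi-\eta)^T\}=\rho,$$

and $E(r\delta-W_1)^2=E(\rho\delta-W_1)^2+(r-\rho)^2E[\delta^2]$. Comparing $r=1$ with $r=\rho$ gives the result. ∎

**Remark.** All the results take $K$ and $\phi$ as known. They make no claim about predictors that use an estimated correlation function or an estimated transformation.

## References

Aldworth, J. and Cressie, N. (2003). Prediction of nonlinear spatial functionals. *J. Statist. Plann. Inference* **112**, 3–41.

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

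Cox, D. D. (2004). Best unbiased prediction for Gaussian and log-Gaussian processes. In *The First Erich L. Lehmann Symposium: Optimality*, IMS Lecture Notes Monogr. Ser. **44**.

Cressie, N. (1993a). *Statistics for Spatial Data*, revised edition. Wiley.

Cressie, N. (1993b). Aggregation in geostatistical problems. In *Geostatistics Tróia '92*. Kluwer.

De Oliveira, V. (2006). On optimal point and block prediction in log-Gaussian random fields. *Scand. J. Statist.* **33**, 523–540.

Finney, D. J. (1941). On the distribution of a variate whose logarithm is normally distributed. *J. Roy. Statist. Soc. Suppl.* **7**, 155–161.

Lehmann, E. L. (1983). *Theory of Point Estimation*. Wiley.

Lehmann, E. L. and Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation, I. *Sankhyā* **10**, 305–340.

Nayak, T. K. (2000). On best unbiased prediction and its relationships to unbiased estimation. *J. Statist. Plann. Inference* **84**, 171–189.

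Neyman, J. and Scott, E. L. (1960). Correction for bias introduced by a transformation of variables. *Ann. Math. Statist.* **31**, 643–655.

Pearse, A. R., Cressie, N. and Gunawan, D. (2024). Optimal prediction of positive-valued spatial processes: asymmetric power-divergence loss. arXiv:2401.02828.

Yatracos, Y. G. (1992). On prediction and mean squared error. *Canad. J. Statist.* **20**, 187–200.
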